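# Subquadratic algorithms for the knapsack problem with neighbor constraints on digraphs of bounded clique-width

Claude

*Autonomous unpublished manuscript*

**Abstract** In the one-neighbor and the all-neighbors knapsack problem, the items are the vertices of a digraph, and a chosen item with successors needs one or all of them to be chosen as well. Goebbels, Gurski and Komander solved both problems on directed co-graphs, minimal series-parallel digraphs and directed trees. Their runtimes grow like $nP^2$ for $n$ items of total profit $P$. We give deterministic algorithms with runtime $\tilde O(n+P^{\rho})$, where $\rho$ is any exponent achievable for integer $(\min,+)$-convolution. Recent results allow $\rho=1.834$. The algorithms work on all digraphs of bounded directed clique-width that are given with a decomposition. For the three classes above, a decomposition is found in time linear in the size of the digraph. The algorithms can return the least size for every profit, and for this task the convolution exponent is optimal on each of the three classes. We also show that a polynomial saving over the product of $n$ and the optimal profit remains possible when a few items have arbitrarily large profits and the others have small profits. For uniform instances with a given decomposition, the runtime drops from $O(n^3)$ to $\tilde O(n)$.

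**Keywords** Knapsack problem · Neighbor constraints · Directed clique-width · $(\min,+)$-convolution

**Mathematics Subject Classification** 05C85 · 90C39 · 68Q25

## 1 Introduction

Dependencies between the items of a knapsack instance are often described by a digraph. Borradaile et al. (2012) introduced two such models, which are strongly NP-hard on general digraphs. Goebbels et al. (2022) showed that both can be solved in pseudo-polynomial time on three classes of digraphs. We improve all six of their runtime bounds and extend the results to a common superclass.

Let $G=(A,E)$ be a digraph without loops, and let $N^+(a)$ be the set of successors of $a$. A vertex without successors is a *sink*. Every vertex $a$ is an item with a size $s(a)\in\mathbb N_0$ and a profit $p(a)\in\mathbb N_0$. For $S\subseteq A$, the sums over $S$ are written $s(S)$ and $p(S)$. A set $S$ satisfies the *one-neighbor constraint* if

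$$a\in S,\ N^+(a)\ne\emptyset\ \Rightarrow\ N^+(a)\cap S\neq\emptyset, \tag{1}$$

and it satisfies the *all-neighbors constraint* if

$$a\in S\ \Rightarrow\ N^+(a)\subseteq S. \tag{2}$$

**Name** Knapsack with one-neighbor constraint (KP1N) or with all-neighbors constraint (KPaN)

**Instance** A digraph $G=(A,E)$ on $n\ge2$ items with sizes and profits, and a capacity $c$ with $s(a)\le c$ for all $a$.

**Task** Find $S\subseteq A$ of maximum profit such that $s(S)\le c$ and (1), respectively (2), holds.

An instance is *uniform* if all sizes and profits are 1. We write $\mathrm{OPT}$ for the optimal profit and put

$$P=p(A),\qquad U=\mathrm{OPT}+1,\qquad N=n+P+c+4 .$$

By $P_h$ we denote the total profit that remains after removing $h$ items of largest profit. The notation $\tilde O$ hides factors polynomial in $\log N$. The *profile* of an instance lists, for every $t\in\{0,\dots,P\}$, the least size of a set of profit exactly $t$ that satisfies the neighbor constraint.

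The $(\min,+)$-convolution of two sequences is $(x*y)[t]=\min_i(x[i]+y[t-i])$. We call $\rho\in[1,2]$ *admissible* if the convolution of two sequences of $L$ integers with $b$ bits can be computed deterministically in time $L^\rho(b+\log L)^{O(1)}$. The value 2 is trivially admissible. Alman and Vassilevska Williams (2026) gave the first truly subquadratic convolution algorithm. An algorithm of Liu makes $\rho=1.834$ admissible; we take this statement from Zhou (2026, Sect. 1.1). Throughout, $\rho$ is an arbitrary admissible exponent, and convolution is used as a black box.

Our main result is Theorem 4. Suppose that $G$ is given by an expression of constant width, as defined in Sect. 4.1. Then KP1N and KPaN can be solved in time

$$\tilde O\big(n+P\,U^{\rho-1}\big)\subseteq\tilde O\big(n+P^{\rho}\big). \tag{3}$$

For every given $h\in\{1,\dots,n\}$ with $P_h\le hU$, they can also be solved in time

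$$\Big(n+hU\,(1+P_h/h)^{\rho-1}\Big)\cdot 2^{O((\log\log N)^2)}. \tag{4}$$

Table 1 compares these bounds with the earlier ones.

**Table 1** Runtimes on directed co-graphs, minimal series-parallel digraphs (msp-digraphs) and directed trees. If no expression is given, $O(|E|)$ has to be added to the new bounds.

| Problem | Goebbels et al. (2022) | This paper |
|---|---|---|
| General KPaN | $O(n(P+1)(P+n))$ | $\tilde O(n+P^{1.834})$, and (4) |
| General KP1N | $O(nP^2+n^2)$; on trees $O(nP^2+n)$ | $\tilde O(n+P^{1.834})$, and (4) |
| Uniform KPaN and KP1N | $O(n^3)$ | $\tilde O(n)$ |

A natural benchmark is $nU$, the runtime of the textbook dynamic program for knapsack without a digraph. The choice $h=n$ is always allowed in (4) and meets this benchmark up to the last factor. Both bounds can be polynomially smaller. With $\rho=1.834$, bound (3) is polynomially below $nP$ for $n\le P\le n^{1.19}$. Bound (4) also gives a saving when $P$ is a much larger power of $n$. For example, let $\sqrt n$ profits be arbitrary, let all other profits be at most 1, and let $U\ge\sqrt n$. Then (4) is at most $n^{0.917}\,U\,N^{o(1)}$.

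Several earlier results are close to ours. Johnson and Niemi (1983) obtained the bound $O(nU)$ for precedence constraints given by an out-tree. Kumabe et al. (2018) extended their method to constraints described by a tree automaton. Their runtime is linear in the capacity or in a bound on the profit, but the exponent of $n$ depends on the automaton. It is $\log_2 3$ already for independent sets. Dey et al. (2025) treated KP1N and KPaN on digraphs of bounded treewidth, with a quadratic pseudo-polynomial factor. Gurski et al. (2020) studied the case $s=p$ of KPaN on directed co-graphs and msp-digraphs. Finally, Cygan et al. (2019), building on Backurs et al. (2017), reduced the tree sparsity problem to convolution. That problem asks for a heaviest rooted subtree with a prescribed number of vertices.

Bound (3) carries the last reduction over to our setting. Bound (4) needs an additional tool, Theorem 2. It evaluates a tree of tables without ever convolving the tables of two inner nodes.

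Section 2 describes the constraints by rule trees. Section 3 contains the algorithms, and Sect. 4 applies them to digraphs. Lower bounds follow in Sect. 5.

## 2 Elementary results

The following definition is a form of tree automaton. In all our trees, every inner node has exactly two children.

**Definition 1** (*Rule tree*) A *rule tree* with a set $Q$ of $q$ states is a rooted binary tree with the following data.

- Every leaf $x$ has an item set $A_x$ and, for every $\sigma\in Q$, a family $\mathcal F(x,\sigma)$ of subsets of $A_x$. The sets $A_x$ partition $A$.
- Every inner node $u$ has a set $R_u\subseteq Q^3$ of *rules*.
- Some states are declared *accepting*.

For an inner node $u$ with children $v,w$, we put $A_u=A_v\cup A_w$ and

$$\mathcal F(u,\sigma)=\bigcup_{(\sigma,\alpha,\beta)\in R_u}\mathcal F(v,\alpha)\cdot\mathcal F(w,\beta),$$

where $\mathcal F\cdot\mathcal F'=\{S\cup S'\mid S\in\mathcal F,\ S'\in\mathcal F'\}$. A set is *accepted* if it lies in the family of the root for an accepting state. The tree is *simple* if every leaf has exactly one item.

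Thus $S\in\mathcal F(u,\sigma)$ holds if and only if states can be assigned to the subtree at $u$ as follows. The node $u$ gets $\sigma$, every inner node forms a rule with its children, and every leaf $x$ gets a state $\tau$ with $S\cap A_x\in\mathcal F(x,\tau)$.

The *knapsack problem on a rule tree* asks for an accepted set of size at most $c$ and maximum profit. We always assume that $q$ is constant and that the empty set is accepted. The quantities $\mathrm{OPT}$ and $U$ and the profile are defined as before.

The first lemma is the balancing argument of Brent (1974); see also Courcelle and Vanicat (2003).

**Lemma 1** *A simple rule tree can be transformed in $O(n\log n)$ time into a simple rule tree of height $O(\log n)$ with $q+q^2$ states that accepts the same sets.*

*Proof* A *piece* is a node $u$, or a pair $(u,v)$ in which $v$ is a proper descendant of $u$. The piece $u$ contains the leaves below $u$. The piece $(u,v)$ contains those that are not below $v$.

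We define $\mathcal F((u,v),(\sigma,\tau))$ by state assignments as above, where $u$ gets $\sigma$ and $v$ is treated as a leaf without items that must get $\tau$. Cutting assignments at a node gives three facts.

(i) If $x$ is a proper descendant of $u$, then $\mathcal F(u,\sigma)=\bigcup_\xi\mathcal F((u,x),(\sigma,\xi))\cdot\mathcal F(x,\xi)$.

(ii) If $x$ lies strictly between $u$ and $v$, then $\mathcal F((u,v),(\sigma,\tau))=\bigcup_\xi\mathcal F((u,x),(\sigma,\xi))\cdot\mathcal F((x,v),(\xi,\tau))$.

(iii) If $v$ is a child of $u$ with sibling $v'$, then every family of $(u,v)$ is a union of families of $v'$, as prescribed by $R_u$.

The nodes of the new tree are pieces, starting with the old root. Splits of type (i) and (ii) give their children and rules. A piece of type (iii) is treated like $v'$. It is a leaf if $v'$ is a leaf. Otherwise it is split as $v'$ would be, and the unions are incorporated into its rules.

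Consider a piece with $m\ge2$ leaves. If it is a node $u$, we descend into the larger child until we reach a node $x$ with at most $2m/3$ leaves. This node has more than $m/3$ leaves, so both parts in (i) have at most $2m/3$ leaves.

If the piece is a pair $(u,v)$, we choose a weighted median edge of the path from $u$ to $v$. The portions above and below this edge contain at most $m/2$ leaves each. At most two splits of type (ii) isolate the edge, which is a piece of type (iii).

Hence within three levels every branch ends or its number of leaves drops to at most $2m/3$. The height is therefore $O(\log n)$. Each split is found in time linear in the size of its piece. □

Next we estimate the optimum by list trimming, in the spirit of Ibarra and Kim (1975).

**Lemma 2** *For a simple rule tree, an integer $C$ with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$ can be computed in $\tilde O(n)$ time.*

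*Proof* By Lemma 1, the height is $D=O(\log n)$. We put two profits into the same group if they have the same binary length and agree in their leading $\lceil\log_2 2D\rceil+1$ bits. Profit 0 forms its own group. There are $\tilde O(1)$ groups, and positive profits in one group differ by a factor of at most $1+1/(2D)$.

For every node and state we compute, bottom-up, a list of pairs $(p(S),s(S))$ of members of its family. At an inner node we combine the lists of the children according to the rules, and we keep one pair of least size in every group.

By induction, every member $S$ of a family at height $d$ is represented by a pair of size at most $s(S)$ and profit at least $p(S)(1+1/(2D))^{-d}\ge p(S)/2$. Let $C$ be twice the largest profit that is listed at the root in an accepting state with size at most $c$. □

Fix a cut-off $C\ge\mathrm{OPT}$ and put $W=C+1$. A *table* maps the *positions* $0,\dots,C$ to $\mathbb Z\cup\{\infty\}$, and convolutions of tables are truncated at $C$. In calls to the convolution algorithm, $\infty$ is represented by a sufficiently large integer. We define

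$$F_{u,\sigma}[t]=\min\{s(S)\mid S\in\mathcal F(u,\sigma),\ p(S)=t\}.$$

For an inner node $u$ with children $v,w$, Definition 1 gives the entrywise identity

$$F_{u,\sigma}=\min_{(\sigma,\alpha,\beta)\in R_u}F_{v,\alpha}*F_{w,\beta}. \tag{5}$$

Suppose that all tables of a simple rule tree of height $D$ are known. Then $\mathrm{OPT}$ can be read off at the root, and an optimal set is found by tracing (5) downwards. A node with target profit $t$ takes $O(t+1)$ steps, and the targets at one depth sum to at most $\mathrm{OPT}$. So tracing takes $O(n+DU)$ steps, and it suffices to compute the tables.

## 3 Knapsack problems on rule trees

### 3.1 Items with small profits

**Lemma 3** *Consider a simple rule tree of height $O(\log n)$ and a set $V$ of nodes that is closed under taking descendants. Let $P_V$ be the total profit of the leaves in $V$, and suppose that $\min\{p(A_u),C\}\le L$ for all $u\in V$. Then the tables of all nodes in $V$ can be computed in time $\tilde O(n+P_V(L+1)^{\rho-1})$.*

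*Proof* We store the tables of $u$ only up to position $\ell_u=\min\{p(A_u),C\}$, since all later entries are infinite. By (5), node $u$ costs $\tilde O((\ell_u+1)^\rho)$. We have

$$(\ell_u+1)^\rho\le1+2\,p(A_u)(L+1)^{\rho-1}.$$

Nodes of equal depth have disjoint item sets. Hence $\sum_{u\in V}p(A_u)=O(P_V\log n)$. □

**Theorem 1** *The knapsack problem on a simple rule tree can be solved in time $\tilde O(n+PU^{\rho-1})$, and the profile can be computed in time $\tilde O(n+P^\rho)$. If $s=p$, both tasks take time $\tilde O(n+P)$.*

*Proof* We apply Lemma 1 and then Lemma 3 to all nodes, with $L=C$. For the optimization problem, we take $C$ from Lemma 2. For the profile, we take $C=P$.

If $s=p$, every entry $F_{u,\sigma}[t]$ equals $t$ or $\infty$. Then (5) only needs Boolean convolutions, which take near-linear time by the fast Fourier transform. So the calculation of Lemma 3 holds with $\rho=1$. □

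### 3.2 Extending a table by a subtree

A few large profits make the tables of the upper nodes long, and convolving two long tables is expensive. We now show how to avoid such convolutions.

As in Johnson and Niemi (1983) and Kumabe et al. (2018), we pass a table $X$ into the recursion and ask for the tables $X*F_{u,\sigma}$. Doing this exactly requires several calls to the second child, one for each state of the first child. These repetitions multiply along the tree and raise the exponent of $n$.

We therefore allow a call to fail on some positions of $X$, and we make the repeated calls with lower accuracy. An optimal combination of $X$ with two subtrees can be found by processing the subtrees in either order. If both orders fail, we try to assemble it from the two lists of failures. Roughly speaking, this squares the fraction of failing positions.

The assembly step uses a degree threshold, as in triangle and join algorithms (Alon et al. 1997; Ngo et al. 2018). The count of calls with decreasing accuracy resembles that of Parys (2019) for parity games.

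**Definition 2** An *anchor* is a table $X$ together with a linear order $\prec$ on the positions. Let $F$ be a table with $(X*F)[t]<\infty$. The *owner* of $t$ in $X*F$ is the $\prec$-first position $i\le t$ with $X[i]+F[t-i]=(X*F)[t]$.

**Theorem 2** *Consider a rule tree with $m$ leaves and height at most $D$, where $D\ge1$. Suppose that, for every leaf $x$ and every anchor with finite entries in $[0,s(A)]$, the tables $X*F_{x,\sigma}$ and their owners can be computed in time $t_x$. Let $r$ be the least non-negative integer with $2^{2^r-1}>mW$, and let*

$$\Lambda=\sum_{i=0}^{r}\binom Di q^i .$$

*Then the tables of all nodes can be computed in time $\Lambda\cdot\tilde O\big(D^2mW+\sum_x t_x\big)$.*

*Proof* Put $\lambda_j=2^{2^j-1}$, so that $\lambda_0=1$ and $\lambda_j=2\lambda_{j-1}^2$. Let $m_u$ be the number of leaves in the subtree at $u$.

Algorithm 1 receives a node $u$, an anchor and a *level* $j$. It returns a table $H_\sigma$ for every state and a set $B$ of positions. Every finite entry $H_\sigma[t]$ carries an *origin*, which is a position $i\le t$.

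---

**Algorithm 1** $\mathrm{Extend}(u,X,\prec,j)$

1. If $j=0$, return tables with only infinite entries, and let $B$ be the set of all positions.
2. If $u$ is a leaf, return the tables $X*F_{u,\sigma}$ with the owners as origins, and $B=\emptyset$.
3. Let $v,w$ be the children of $u$. Call $\mathrm{Extend}(v,X,\prec,j)$ to get tables $Y_\alpha$ and a set $B_v$. Call $\mathrm{Extend}(w,X,\prec,j)$ to get tables $Z_\beta$ and a set $B_w$.
4. For every state $\alpha$:
   - Order the finite positions of $Y_\alpha$ by their origins under $\prec$, and break ties by *increasing* position. Put the other positions last. Call this order $\prec_\alpha$.
   - Call $\mathrm{Extend}(w,Y_\alpha,\prec_\alpha,j-1)$ to get tables $Y_{\alpha\beta}$ and a set $B'_\alpha$.
   - For every rule $(\sigma,\alpha,\beta)\in R_u$ and every finite entry $Y_{\alpha\beta}[t]$ with origin $y$, offer this value to $H_\sigma[t]$ with the origin of $Y_\alpha[y]$.
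5. Do the same with the children exchanged, using the anchors $Z_\beta$ at $v$, but break ties by *decreasing* position. Call the returned sets $B''_\beta$.
6. For every position $i$, form the lists
$$I'_i=\{(\alpha,y)\mid y\in B'_\alpha,\ Y_\alpha[y]\text{ is finite with origin }i\},$$
$$I''_i=\{(\beta,z)\mid z\in B''_\beta,\ Z_\beta[z]\text{ is finite with origin }i\}.$$
If $|I'_i|>2qD\lambda_{j-1}$, call $i$ *overloaded*. Otherwise, consider all $(\alpha,y)\in I'_i$ and $(\beta,z)\in I''_i$ with $y+z-i\le C$ and all rules $(\sigma,\alpha,\beta)\in R_u$. Offer $Y_\alpha[y]+Z_\beta[z]-X[i]$ to $H_\sigma[y+z-i]$ with origin $i$.
7. Every entry takes the least value offered to it, with ties broken by the $\prec$-first origin. Entries without an offer are infinite. Return these tables and the set $B$ consisting of $B_v$, $B_w$ and the overloaded positions.

---

We prove three properties of every call.

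(A) If $H_\sigma[t]$ is finite with origin $i$, then $H_\sigma[t]=X[i]+s(S)$ for some $S\in\mathcal F(u,\sigma)$ with $p(S)=t-i$.

(B) If $t$ has owner $i\notin B$ in $X*F_{u,\sigma}$, then $H_\sigma[t]=(X*F_{u,\sigma})[t]$ and its origin is $i$.

(C) $|B|\le m_uW/\lambda_j$.

All three are clear for calls that end in step 1 or 2. We prove (A) and (B) by induction on the height of $u$, and (C) by induction on $j$.

*Property (A).* By induction, every offer to $H_\sigma[t]$ with origin $i$ has the value $X[i]+s(S)+s(S')$. Here $S\in\mathcal F(v,\alpha)$ and $S'\in\mathcal F(w,\beta)$ for a rule $(\sigma,\alpha,\beta)$, and $p(S)+p(S')=t-i$. In step 6 this holds because both entries contain the summand $X[i]$, and one copy is subtracted. Since $S\cup S'\in\mathcal F(u,\sigma)$, every offer has the form required in (A).

*Property (B).* Let $\mu=(X*F_{u,\sigma})[t]$, and let $i\notin B$ be the owner of $t$. By the proof of (A), every offer to $H_\sigma[t]$ has value at least $\mu$, and an offer of value $\mu$ has an origin $i'\succeq i$. So it suffices to show that $\mu$ is offered with origin $i$.

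Choose a rule $(\sigma,\alpha,\beta)$ that attains $F_{u,\sigma}[t-i]$ in (5). Let $b$ be the *smallest* index with

$$\mu=X[i]+F_{v,\alpha}[b]+F_{w,\beta}[t-i-b].$$

Put $y=i+b$ and $z=t-b$.

First we show that $i$ is the owner of $y$ in $X*F_{v,\alpha}$. Suppose that

$$X[i']+F_{v,\alpha}[y-i']\le X[i]+F_{v,\alpha}[b].$$

Adding $F_{w,\beta}[t-y]$ and using (5) gives $X[i']+F_{u,\sigma}[t-i']\le\mu$. Hence equality holds throughout, and $i\preceq i'$. The same argument shows that $i$ is the owner of $z$ in $X*F_{w,\beta}$. As $i\notin B_v\cup B_w$, induction gives

$$Y_\alpha[y]=X[i]+F_{v,\alpha}[b],\qquad Z_\beta[z]=X[i]+F_{w,\beta}[t-i-b], \tag{6}$$

and both entries have origin $i$.

Next we show that $y$ is the owner of $t$ in $Y_\alpha*F_{w,\beta}$ under $\prec_\alpha$. Let $y'\le t$ be a finite position of $Y_\alpha$ with origin $i'$. By (A) and (5),

$$Y_\alpha[y']+F_{w,\beta}[t-y']\ \ge\ X[i']+F_{v,\alpha}[y'-i']+F_{w,\beta}[t-y']\ \ge\ \mu .$$

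By (6), the left side equals $\mu$ for $y'=y$. Whenever it equals $\mu$, we have $i\preceq i'$. If moreover $i'=i$, the choice of $b$ gives $y'-i\ge b$, that is, $y'\ge y$. So $y$ is the $\prec_\alpha$-first minimizer.

Likewise, $(Z_\beta*F_{v,\alpha})[t]=\mu$, the position $z$ is a minimizer, and every minimizer $z'$ has an origin $i'\succeq i$. If $i'=i$, the choice of $b$ gives $t-z'\ge b$, that is, $z'\le z$. Step 5 breaks ties by decreasing position, so $z$ is the owner of $t$ in $Z_\beta*F_{v,\alpha}$.

Now there are three cases. If $y\notin B'_\alpha$, then by induction $Y_{\alpha\beta}[t]=\mu$ with origin $y$, and step 4 makes the required offer. If $z\notin B''_\beta$, step 5 makes it. Otherwise $(\alpha,y)\in I'_i$ and $(\beta,z)\in I''_i$. Since $i\notin B$, the position $i$ is not overloaded. By (6), step 6 then offers $\mu$ at position $y+z-i=t$ with origin $i$.

*Property (C).* Consider a call of level $j\ge1$ at an inner node $x$. By induction on $j$,

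$$\sum_i|I'_i|\le\frac{q\,m_xW}{\lambda_{j-1}},\qquad \sum_i|I''_i|\le\frac{q\,m_xW}{\lambda_{j-1}}. \tag{7}$$

So the number of overloaded positions in this call is at most

$$\frac{m_xW}{2D\lambda_{j-1}^2}=\frac{m_xW}{D\lambda_j}.$$

The set $B$ returned at $u$ is the union of these sets over one call at each inner node $x$ of the subtree at $u$. Every leaf has at most $D$ inner ancestors, so $\sum_x m_x\le Dm_u$. This proves (C).

*Computing the tables.* We call Algorithm 1 at the root with level $r$, an arbitrary order, and the table with $X[0]=0$ and all other entries infinite. Step 3 passes this anchor and this level to every node. In these calls $|B|<1$ by (C). By (A) and (B), they return exactly the tables $F_{u,\sigma}$.

By (A) and induction along the recursion, every finite entry of an anchor used at a node $u$ is the size of a subset of $A\setminus A_u$. Hence all anchors have finite entries in $[0,s(A)]$.

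*Runtime.* Apart from recursive calls, step 2 and the pairs in step 6, a call needs $O(W)$ operations, using bucket sort. By (7), step 6 at $u$ examines at most

$$2qD\lambda_{j-1}\sum_i|I''_i|\le2q^2Dm_uW$$

pairs. Thus one call at every node of the tree costs $\tilde O(D^2mW+\sum_xt_x)$ in total.

At each child, a call starts one call of the same level and at most $q$ calls of the next lower level. So a node of depth $d$ receives at most $\binom diq^i$ calls of level $r-i$, and at most $\Lambda$ calls altogether. □

### 3.3 Items with small and large profits

**Theorem 3** *Let $h\in\{1,\dots,n\}$ be given with $P_h\le hU$. The knapsack problem on a simple rule tree can be solved in time (4). For every fixed $\varepsilon>0$, the last factor of (4) may be replaced by $\tilde O(n^\varepsilon)$.*

*Proof* By Lemmas 1 and 2, we may assume that the height is $D=O(\log n)$ and that $W\le2U$.

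Fix $h$ items of largest profit. Call a node $u$ *large* if $A_u$ contains one of them or if $p(A_u)>P_h/h$. Call it *small* otherwise. The root is large, and all descendants of a small node are small. At each depth, at most $h$ nodes contain one of the fixed items, and at most $h$ other nodes are large.

Put $L=\min\{\lfloor P_h/h\rfloor,C\}$. Lemma 3 computes the tables of all small nodes in time

$$\tilde O\big(n+P_h(L+1)^{\rho-1}\big)\subseteq\tilde O\big(n+hU(L+1)^{\rho-1}\big).$$

Now delete all proper descendants of small nodes. The result is a rule tree with $m=O(hD)$ leaves, in which every remaining node keeps its families. We apply Theorem 2 to this tree and have to bound $t_x$.

A large leaf has one item. Its tables have at most two finite entries, so $t_x=\tilde O(W)$.

The tables of a small leaf are known and are infinite beyond position $L$. Given an anchor, let $\operatorname{rk}(i)\in\{0,\dots,C\}$ be the rank of $i$ under $\prec$. We convolve the sequence $W\cdot X[i]+\operatorname{rk}(i)$ with $W\cdot F_{x,\sigma}$. Dividing a finite result by $W$ gives the desired entry as quotient and the rank of its owner as remainder. To compute this convolution, we cut the first sequence into $O(W/(L+1))$ blocks of length at most $L+1$ and convolve each block separately. Hence $t_x=\tilde O(W(L+1)^{\rho-1})$.

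Theorem 2 therefore yields all remaining tables in time $\Lambda\cdot\tilde O(hU(L+1)^{\rho-1})$. Since $r=O(\log\log N)$, we have

$$\Lambda\le(1+qD)^r=2^{O((\log\log N)^2)},$$

which proves (4).

For $0<\eta\le1$, we also have $\Lambda\le\eta^{-r}(1+\eta q)^D$. If $\eta$ is a sufficiently small constant, the second factor is $O(n^\varepsilon)$ and the first is polynomial in $\log N$. □

## 4 Knapsack problems on digraphs of bounded clique-width

### 4.1 Expressions of bounded width

**Definition 3** An *expression of width $k$* is a binary tree that builds a digraph with vertex labels in $[k]=\{1,\dots,k\}$ as follows.

(i) A leaf creates one labeled vertex.

(ii) An inner node $u$ with children $v,w$ carries relations $E^{\to},E^{\leftarrow}\subseteq[k]^2$ and maps $f,g:[k]\to[k]$. Its digraph $G_u$ arises from the disjoint union of $G_v$ and $G_w$. For $(i,j)\in E^\to$, all arcs from label $i$ in $G_v$ to label $j$ in $G_w$ are added. For $(j,i)\in E^\leftarrow$, all arcs from label $j$ in $G_w$ to label $i$ in $G_v$ are added. Afterwards $f$ is applied to the labels of $G_v$, and $g$ to those of $G_w$.

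We write $A_u$ for the vertex set of $G_u$. Note that $G_u$ is an induced subdigraph of the final digraph $G$.

The case $f=g$ gives the directed NLC-width expressions of Gurski et al. (2016). They show that directed NLC-width is at most directed clique-width. So every digraph of directed clique-width at most $k$ has an expression of width $k$.

We recall the three classes of Goebbels et al. (2022). *Directed co-graphs* are built from single vertices by disjoint union $\oplus$, order composition $\oslash$ and series composition $\otimes$. The last two add all arcs from left to right and all arcs in both directions, respectively. *Msp-digraphs* are built from single vertices by disjoint union and the operation $\times$, which adds all arcs from the sinks of the left operand to the sources of the right operand. A *directed tree* is a digraph whose underlying undirected graph is a tree, where opposite arcs are allowed.

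**Lemma 4** *Directed co-graphs, msp-digraphs and directed trees have expressions of width 1, 4 and 2, respectively. These can be computed in $O(n+|E|)$ time.*

*Proof* Decomposition trees of directed co-graphs and msp-digraphs can be computed in linear time (Crespelle and Paul 2006; Valdes et al. 1982). The three co-graph operations need only one label.

For msp-digraphs, a label consists of two bits that say whether the vertex is currently a source and whether it is currently a sink. The operation $\times$ adds arcs according to these bits. Then $f$ clears the sink bit and $g$ clears the source bit.

We root a directed tree and attach the subtrees of the children of each vertex one after another. The current root has label 1, and all other vertices have label 2. An attachment adds one or two arcs between the two vertices of label 1. Here $f$ is the identity and $g$ is constantly 2. □

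### 4.2 All-neighbors problems

**Lemma 5** *For fixed $k$, an expression of width $k$ can be turned in $O(n)$ time into a simple rule tree with $4^k$ states that accepts exactly the sets satisfying (2).*

*Proof* We use the tree of the expression. The *type* of $S\subseteq A_u$ is the pair $(\Gamma,\Delta)$, where $\Gamma$ is the set of labels on $S$ in $G_u$ and $\Delta$ is the set of labels on $A_u\setminus S$. The family $\mathcal F(u,(\Gamma,\Delta))$ shall consist of the sets of this type that satisfy (2) in $G_u$. This defines the families of the leaves.

At an inner node, $S$ satisfies (2) if and only if its restrictions to $A_v$ and $A_w$ do, and no new arc leads from a chosen to an unchosen vertex. For restrictions of types $(\Gamma_v,\Delta_v)$ and $(\Gamma_w,\Delta_w)$, the last condition is

$$E^\to\cap(\Gamma_v\times\Delta_w)=\emptyset=E^\leftarrow\cap(\Gamma_w\times\Delta_v).$$

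For every such pair of types we include the rule with result

$$\big(f(\Gamma_v)\cup g(\Gamma_w),\ f(\Delta_v)\cup g(\Delta_w)\big).$$

All states are accepting. The claim follows by induction. □

### 4.3 One-neighbor problems

**Lemma 6** *For fixed $k$, an expression of width $k$ can be turned in $O(n)$ time into a simple rule tree with $4^k$ states that accepts exactly the sets satisfying (1).*

*Proof* We first find the sinks of $G$. A bottom-up pass determines the labels that occur in each $G_u$. A top-down pass then determines the set $O_u$ of labels whose vertices have a successor outside $A_u$. This set is empty at the root. A label $i$ of the left child $v$ lies in $O_v$ if and only if $f(i)\in O_u$, or $(i,j)\in E^\to$ for a label $j$ occurring in $G_w$. The right child is symmetric. At the leaves, these sets identify the sinks.

For $S\subseteq A_u$, call $a\in S$ *waiting* if $a$ is not a sink of $G$ and has no successor in $S$. The *type* of $S$ is $(\Gamma,\Delta)$, where $\Gamma$ is the set of labels on $S$ and $\Delta$ is the set of labels on its waiting vertices. The family $\mathcal F(u,(\Gamma,\Delta))$ shall consist of all sets of this type.

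At an inner node, the labels that are still waiting in the two children are

$$\Delta'_v=\{i\in\Delta_v\mid (i,j)\notin E^\to\text{ for all }j\in\Gamma_w\},$$
$$\Delta'_w=\{j\in\Delta_w\mid (j,i)\notin E^\leftarrow\text{ for all }i\in\Gamma_v\}.$$

So the union has type $(f(\Gamma_v)\cup g(\Gamma_w),\ f(\Delta'_v)\cup g(\Delta'_w))$. This defines the rules. A set satisfies (1) if and only if no vertex is waiting at the root, so we accept the states with $\Delta=\emptyset$. □

### 4.4 Runtime bounds

**Theorem 4** *Fix $k$ and an admissible exponent $\rho$. On digraphs given by an expression of width $k$, KP1N and KPaN have deterministic algorithms with the following runtimes.*

*(a) An optimal set is found in time $\tilde O(n+PU^{\rho-1})$, and the profile in time $\tilde O(n+P^\rho)$.*

*(b) For every given $h\in\{1,\dots,n\}$ with $P_h\le hU$, an optimal set is found in time*

$$\Big(n+hU(1+P_h/h)^{\rho-1}\Big)\cdot2^{O((\log\log N)^2)} .$$

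*For every fixed $\varepsilon>0$, the last factor may be replaced by $\tilde O(n^\varepsilon)$.*

*(c) If $s=p$, an optimal set is found in time $\tilde O(n+P)$.*

*Proof* The empty set satisfies both constraints. Apply Theorems 1 and 3 to the rule trees of Lemmas 5 and 6. □

With Lemma 4, the value $\rho=1.834$, and $P=n$ for uniform instances, we get:

**Corollary 1** *On directed co-graphs, msp-digraphs and directed trees, general KP1N and KPaN can be solved in time $\tilde O(n+|E|+P^{1.834})$. The uniform problems can be solved in time $\tilde O(n+|E|)$.*

## 5 Lower bounds

We show that the exponent for the profile in Theorem 4(a) can only be improved by improving convolution. Encoding a sequence by a path follows Backurs et al. (2017). KP1N on directed co-graphs needs a different gadget.

**Theorem 5** *Fix KP1N or KPaN, one of the three classes of Lemma 4, and $\rho'\in[1,2]$. The profile can be computed deterministically from an expression as in Lemma 4 in time $\tilde O((n+P)^{\rho'})$ if and only if $\rho'$ is admissible.*

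*Proof* One direction is Theorem 4(a). For the other, let $x$ and $y$ be integer sequences indexed by $0,\dots,L$, where $L\ge1$. After adding constants, their entries lie in $[0,M]$. The sequence

$$\hat x[i]=iM+x[i]-x[0]$$

is non-decreasing and starts with 0. Define $\hat y$ in the same way. Then

$$(\hat x*\hat y)[t]=tM+(x*y)[t]-x[0]-y[0].$$

So it suffices to construct an instance with $n,P=O(L)$ and profile $\hat x*\hat y$. The capacity is the total size. In all cases below, an expression can be written down in $O(L)$ steps.

*Directed trees and msp-digraphs.* Take a path $a_L\to\dots\to a_1$ with $p(a_i)=1$ and $s(a_i)=\hat x[i]-\hat x[i-1]$. Take a second path for $\hat y$, and join the ends of both paths to a common sink of size and profit 0. This digraph is a directed tree and an msp-digraph. Every vertex has at most one successor, so (1) and (2) coincide. The possible choices on the first path are the sets $\{a_1,\dots,a_i\}$, with profit $i$ and size $\hat x[i]$. Hence the profile is $\hat x*\hat y$.

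*KPaN on directed co-graphs.* The transitive closure of the preceding digraph is a directed co-graph, and the same sets satisfy (2).

*KP1N on directed co-graphs.* Take items $a_i$ of profit 1 and size 0, and items $b_i$ of profit 0 and size $\hat x[i]$, for $1\le i\le L$. Define

$$G_L=a_L\oslash b_L,\qquad G_i=a_i\oslash(b_i\oplus G_{i+1})\quad(i<L).$$

In $G_1$, the vertices $b_l$ are sinks. The successors of $a_i$ are the $a_l$ with $l>i$ and the $b_l$ with $l\ge i$.

Consider a set of profit $i\ge1$ that satisfies (1). The largest index of its $a$-items is at least $i$, so the set contains some $b_l$ with $l\ge i$. Its size is thus at least $\hat x[i]$. The set $\{a_1,\dots,a_i,b_i\}$ attains this size. So $G_1$ has profile $\hat x$, and its disjoint union with the corresponding digraph for $\hat y$ has profile $\hat x*\hat y$. □

Some dependence on the profit sum is necessary in (3) and (4), assuming the Strong Exponential Time Hypothesis (SETH). We use the direct-OR theorem of Abboud et al. (2022). It states that under SETH, for all $\gamma,\varepsilon>0$, there is a $\delta>0$ with the following property. Given $K$ subset sum instances, each with at most $\delta\log K$ numbers and with target $O(K^\gamma)$, one cannot decide in time $O(K^{1+\gamma-\varepsilon})$ whether at least one of them is solvable.

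**Proposition 1** *Assume SETH, and let $0<\varepsilon<\gamma$. On each of the three classes, neither KP1N nor KPaN can be solved in time $O(n^{1+\gamma-\varepsilon})$ for instances with $\mathrm{OPT}\le c=O(n^\gamma)$.*

*Proof* Let $T_1,\dots,T_K$ be the targets and $T$ their maximum. Discard numbers that exceed their target, and put $c=3T+1$. For instance $i$, create an item $b_i$ of size and profit $c-T_i$. Every number of this instance becomes an item of that size and profit, with a single arc to $b_i$.

This digraph is a directed co-graph and an msp-digraph. To get a directed tree, we add a common successor of all $b_i$ with size and profit 0. In both cases (1) and (2) coincide.

No two items $b_i$ fit together. Hence $\mathrm{OPT}=c$ if and only if one of the subset sum instances is solvable. Since $K\le n=O(K\log K)$, the stated runtime would be $O(K^{1+\gamma-\varepsilon/2})$, contradicting the direct-OR theorem. □

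In particular, the case $\gamma=1/2$ excludes a runtime of $\tilde O(n+U^\rho)$ under SETH.

## 6 Conclusions and outlook

On directed co-graphs, msp-digraphs and directed trees, computing the profile of KP1N or KPaN from an expression has the same exponent in $n+P$ as $(\min,+)$-convolution. The upper bound holds for all expressions of bounded width, and Theorem 4(b) extends the benefit of fast convolution to instances with a few large profits. Sections 2 and 3 use the digraph only through a rule tree, so they apply to every constraint with such a description.

Three questions remain open. First, Theorem 5 concerns the whole profile, and a single capacity might allow a smaller exponent. Second, we do not know whether the last factor of (4) can be made polylogarithmic. Third, our bounds give no polynomial saving over $nP$ when all profits are close to a large power of $n$ and $\mathrm{OPT}$ is comparable to $P$. Proposition 1 does not exclude such a saving, since its instances have $P$ much larger than $\mathrm{OPT}$.

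## References

Abboud A, Bringmann K, Hermelin D, Shabtay D (2022) SETH-based lower bounds for subset sum and bicriteria path. ACM Trans Algorithms 18(1):6

Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783

Alon N, Yuster R, Zwick U (1997) Finding and counting given length cycles. Algorithmica 17:209–223

Backurs A, Indyk P, Schmidt L (2017) Better approximations for tree sparsity in nearly-linear time. In: Proceedings of SODA 2017, pp 2215–2229

Borradaile G, Heeringa B, Wilfong G (2012) The knapsack problem with neighbour constraints. J Discrete Algorithms 16:224–235

Brent RP (1974) The parallel evaluation of general arithmetic expressions. J ACM 21(2):201–206

Courcelle B, Vanicat R (2003) Query efficient implementation of graphs of bounded clique-width. Discrete Appl Math 131(1):129–150

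Crespelle C, Paul C (2006) Fully dynamic recognition algorithm and certificate for directed cographs. Discrete Appl Math 154(12):1722–1741

Cygan M, Mucha M, Węgrzycki K, Włodarczyk M (2019) On problems equivalent to (min,+)-convolution. ACM Trans Algorithms 15(1):14

Dey P, Hota A, Kolay S (2025) Knapsack on graphs with relaxed neighborhood constraints. arXiv:2504.17297

Goebbels S, Gurski F, Komander D (2022) The knapsack problem with special neighbor constraints. Math Methods Oper Res 95:1–34

Gurski F, Komander D, Rehs C (2020) Solutions for subset sum problems with special digraph constraints. Math Methods Oper Res 92(2):401–433

Gurski F, Wanke E, Yilmaz E (2016) Directed NLC-width. Theor Comput Sci 616:1–17

Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. J ACM 22(4):463–468

Johnson DS, Niemi KA (1983) On knapsacks, partitions, and a new dynamic programming technique for trees. Math Oper Res 8(1):1–14

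Kumabe S, Maehara T, Sin'ya R (2018) Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. arXiv:1807.04942

Ngo HQ, Porat E, Ré C, Rudra A (2018) Worst-case optimal join algorithms. J ACM 65(3):16

Parys P (2019) Parity games: Zielonka's algorithm in quasi-polynomial time. In: Proceedings of MFCS 2019

Valdes J, Tarjan RE, Lawler EL (1982) The recognition of series-parallel digraphs. SIAM J Comput 11:298–313

Zhou H (2026) Bounded knapsack in truly subquadratic time. arXiv:2611.15792, version 2
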